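# When AI Shrinks the Archive but Solves More Problems: Failure-Driven Knowledge Creation in a Changing Gaussian Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems that AI solves in private never reach the public archive on which AI itself relies. We bound the long-run cost of this diversion. Knowledge is a drifting Gaussian state of any dimension, each archived answer reveals one linear function of it exactly, and private problem solving fails more often when the archive leaves more variance. Suppose failure probabilities have bounded elasticity in that variance, and all archive entries have a common cost no greater than the loss from an unsolved problem. Then answering every private failure, and logging nothing, is optimal up to a factor that depends only on the elasticity. The factor is at most $3/2$ for linear failure probabilities. In the linear case, suppose AI multiplies failures by $\delta$ on the pre-AI archive, and the chance that any failure is answered falls by at most a factor $R\ge2\delta$. Then AI multiplies long-run failures by at most $\sqrt{2\delta R}$. For a common failure curve, the harm from diversion alone is bounded across domains if and only if the curve satisfies a doubling condition.

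## 1 Introduction

A shrinking public archive can mean that knowledge is being lost, or that less of it needs to be written down. Suppose a software library changes how it handles dates. An engineer asks a chatbot, gets no working solution, and posts the question. Once a contributor answers it, the chatbot can help thousands of other engineers whose questions are related but not identical. None of them posts, and little is lost. Now suppose instead that the chatbot had found the first engineer a private workaround. The change would have gone undocumented, and the others would have failed in turn. Their questions would eventually have been posted, but each might have revealed only a little about the common cause. Whether private problem solving is harmful depends on how much the remaining failures teach.

Public activity on Stack Overflow fell after the release of ChatGPT (del Rio-Chanona, Laurentsyeva, and Wachs 2024). Sun (2026) separates such a decline in knowledge creation into a flow margin, fewer posted questions, and a resolution margin, fewer answers per question. Sun shows that a creation shortfall leads to a smaller steady-state archive, and studies logging and rewards as remedies. That analysis leaves open how much users lose and how the remedies compare once they are costly. A scalar archive is poorly suited to these questions because all its entries are equally informative, while the concern is that AI may remove the informative ones.

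We keep the sequence of private attempt, posting, and answering, and give the archive content. The domain is a Gaussian state that drifts over time. A question asks for a linear function of the state, and an archived answer reveals that function exactly. Questions may overlap in any pattern. A private attempt fails with a probability that rises with the variance the archive leaves about the answer. We study long-run averages, and require of the contributor market only that every failure have at least some fixed chance of being answered.

There are three sets of results. First, archiving answers to failures competes with every rule for choosing which answers to archive, including rules that commission answers to questions nobody asked. We bound its failures by the failures and archive entries of any rival. For arbitrary continuous, nondecreasing failure curves, the rival must use somewhat weaker private tools. Under bounded elasticity, it may use the same tools. The constants do not depend on the dimension, the pattern of questions, the traffic, or the rate of obsolescence.

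Second, under bounded elasticity, two statistics determine the worst-case long-run effect of AI up to a constant. One is its effect on failures with the archive held fixed. The other is the decline in the probability that a failure is answered. With linear failure curves and no such decline, an AI that removes more than half of failures on impact also reduces them in the long run. Some restriction on failure curves is necessary, and for a common curve we identify it exactly.

Third, we bound the value of logging. Suppose failure curves are linear and an answer costs no more than an unsolved problem. If a curated log costs as much as an answer, no policy improves on answering every failure by more than one third of its cost. If logs are cheaper, the largest possible gain grows as the square root of the cost ratio.

Section 2 sets out the model, and Section 3 gives the comparison with arbitrary policies. Section 4 applies it to the two margins, and Section 5 to policy. Section 6 discusses earlier work and scope. The appendices contain the proofs and an extension.

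## 2 Model

### 2.1 Domain and questions

Time is continuous. The state $\theta_t\in\mathbb R^d$ follows
$$
d\theta_t=-\tfrac\lambda2\theta_t\,dt+\sqrt\lambda\,dB_t,\qquad \theta_0\sim\mathcal N(0,I),
$$
where $B$ is a standard Brownian motion and $\lambda>0$ is the rate of obsolescence. Independence of the coordinates is a normalization. Appendix B allows different rates across coordinates.

There are finitely many question types. Type $q$ arrives at Poisson rate $m_q$ and asks for $x_q^\top\theta_t$, where $x_q\ne0$. Two questions are related to the extent that their vectors are aligned. We call $(d,\lambda,(x_q,m_q)_q)$ the *domain*.

### 2.2 The archive

A *deposit* in direction $x\neq0$ at date $t$ adds the value of $x^\top\theta_t$ to the archive. Private tools read the whole archive. They also receive a common background signal $dY_t=H^{1/2}\theta_t\,dt+dB'_t$, where $B'$ is an independent Brownian motion and $H\succeq0$. This signal represents documentation and other sources outside the platform.

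Let $C_t$ be the covariance of $\theta_t$ given the archive and the signal, with $C_0=I$. By the Kalman–Bucy equations, between deposits
$$
\dot C=\mathcal R(C)\equiv\lambda I-\lambda C-CHC, \tag{1}
$$
and a deposit in direction $x$ changes $C$ to
$$
C-\frac{Cxx^\top C}{x^\top Cx}, \tag{2}
$$
with no change if $x^\top Cx=0$. We have $0\preceq C_t\preceq I$, and $C_t$ is positive definite except at deposit dates. The *residual variance* of question $q$ is $v_{q,t}=x_q^\top C_tx_q$.

### 2.3 Private resolution, posting, and answering

A private attempt at question $q$ fails with probability $f_q(v_{q,t})$, independently of everything else. The *failure curve* $f_q:[0,\infty)\to[0,1]$ is continuous and nondecreasing. A private success leaves no public record.

An *environment* consists of $H$ and the failure curves. We compare a human-only environment, HO, with an AI environment. AI may improve the background signal, lower failure curves, or solve some question types outright.

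Posting follows Sun (2026). A public answer is worth $V$ to the asker, posting costs have distribution $\Gamma$, and a posted question is answered with probability $\sigma$. A failure is therefore posted, answered, and deposited with probability $\sigma\Gamma(\sigma V)$. These steps take no time.

We allow $\sigma$ to depend on the question type, on $C_t$, and on past platform activity. It can thus reflect congestion, contributor exit, and answering costs that fall as the archive improves. Only a lower bound on it enters our results.

### 2.4 Policies and long-run outcomes

A *policy* is a possibly random rule for making deposits. It may answer failures, log private successes, or commission a deposit in any direction at any date. It may use the primitives, the public history, and the types and outcomes of all private attempts. It may not condition on the content of an answer that has not been deposited.

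For a process $X$, write $\langle X\rangle_T=T^{-1}\mathbb E\int_0^TX_t\,dt$ and, for scalar $X$, $\langle X\rangle=\limsup_T\langle X\rangle_T$. Let $N_T$ count deposits up to date $T$. Define
$$
n=\limsup_{T\to\infty}\frac{\mathbb EN_T}{T},\qquad F(s)=\Big\langle\sum_qm_qf_q(sv_q)\Big\rangle,\qquad F=F(1).
$$
We consider policies with $n<\infty$. The *deposit flow* $n$ corresponds to knowledge creation in Sun's model, and $F$ is the *failure flow*. For $s>1$, $F(s)$ is the failure flow that the same archive would produce for tools that tolerate only $1/s$ as much variance.

**Definition 1 (Yield).** A policy has *yield* $\rho>0$ if, after every history, an arriving question $q$ is deposited with probability at least $\rho f_q(v_{q,t})$, ahead of any other deposit at that date.

A platform on which $\sigma\ge\underline\sigma$ has yield $\underline\sigma\,\Gamma(\underline\sigma V)$ whenever this number is positive. Answering every failure gives yield one. Yields above one require logging.

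## 3 What Failures Teach the Archive

Fix a domain and an environment. We compare a policy of yield $\rho$ with an arbitrary rival, whose outcomes carry primes.

### 3.1 Arbitrary failure curves

**Proposition 1 (Comparison with any policy).** *The failure flow of a policy with yield $\rho$ satisfies, for every rival policy and every $s>1$,*
$$
F\le2F'(s)+\frac{4s}{(s-1)^2}\,\frac{n'}{\rho}. \tag{3}
$$

Askers ignore what their questions would teach others. The rival can choose the most informative directions and the best dates. Nevertheless, if the rival can keep somewhat weaker tools reliable with few deposits, the platform also has few failures.

The proof compares both policies with a fixed benchmark covariance. Keeping variances well below the benchmark requires many deposits, whichever directions are chosen. Conversely, an answer to a question whose variance is well above the benchmark removes a large amount of uncertainty. Obsolescence restores that uncertainty at a limited rate, so such answers must be rare. A fixed-point argument supplies a benchmark at which the two estimates match.

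### 3.2 Bounded elasticity

**Assumption 1 (Bounded elasticity).** There is $\gamma>0$ such that $f_q(sv)\le s^\gamma f_q(v)$ for all $q$, $v\ge0$, and $s\ge1$.

Concave failure curves satisfy Assumption 1 with $\gamma=1$. Call a concave curve *regular* if it is zero or if $v/f_q(v)$ is concave on $(0,|x_q|^2]$, the range of positive residual variances. A concave curve is regular if, on that range, it is affine, proportional to $v/(k+v)$ with $k>0$, or proportional to a power $v^\gamma$ with $\gamma\le1$.

**Proposition 2 (Concave failure curves).** *Suppose all failure curves are concave. Set $\kappa=1/2$ if all are regular and $\kappa=1$ otherwise. The failure flow of a policy with yield $\rho$ satisfies, for every rival policy and every $s\ge1$,*
$$
F\le sF'+\frac{\kappa}{s}\,\frac{n'}{\rho}. \tag{4}
$$

We use the following constants throughout.

| Failure curves | $\gamma$ | $A$ |
|---|---|---|
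| Assumption 1 | as assumed | $6+4\gamma(1+\gamma)$ |
| Concave | $1$ | $2$ |
| Regular | $1$ | $3/2$ |

**Corollary 1 (Comparison with the same tools).** *Under Assumption 1, a policy with yield $\rho$ and any rival satisfy*
$$
F\le A\max\Big\{F',\ (F')^{\frac1{1+\gamma}}\,(n'/\rho)^{\frac\gamma{1+\gamma}}\Big\}. \tag{5}
$$

## 4 The Two Margins in the Long Run

### 4.1 From impact effects to long-run effects

Let the human-only platform have positive flows $F^{\rm HO}$ and $n^{\rm HO}$. Let the AI platform have failure flow $F^{\rm AI}$ and yield $\rho^{\rm AI}$. Let $F^0$ be the failure flow that AI tools would have if the archive continued to receive the deposits of the human-only platform. Define
$$
\delta=\frac{F^0}{F^{\rm HO}},\qquad R=\frac{n^{\rm HO}/F^{\rm HO}}{\rho^{\rm AI}}.
$$

The *impact ratio* $\delta$ measures private diversion before the archive responds, with smaller $\delta$ meaning more diversion. The *resolution decline* $R$ divides the average pre-AI probability that a failure is answered by a lower bound on that probability under AI. It includes the posting that lower resolution discourages.

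**Proposition 3 (Long-run effect of AI).** *Suppose the AI failure curves satisfy Assumption 1. Then, in every domain,*
$$
\frac{F^{\rm AI}}{F^{\rm HO}}\le A\max\Big\{\delta,\ \delta^{\frac1{1+\gamma}}R^{\frac\gamma{1+\gamma}}\Big\}. \tag{6}
$$
*The bound is tight up to the factor $A$: for every $\gamma>0$, $\delta\in(0,1]$, and $R>0$, there are examples with $d=1$ in which the ratio comes arbitrarily close to the maximum in (6).*

No restriction is placed on the shape of the human-only curves, or on which questions AI diverts. Up to a constant, no pattern of spillovers among questions is worse than a domain with a single unknown.

**Corollary 2 (When the gain survives).** *Suppose the AI failure curves are concave, with $\kappa$ as in Proposition 2. If $\delta\le\kappa R$, then*
$$
\frac{F^{\rm AI}}{F^{\rm HO}}\le2\sqrt{\kappa\delta R}.
$$
*In particular, $F^{\rm AI}<F^{\rm HO}$ whenever $R\ge1$ and $\delta R<1/(4\kappa)$.*

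For example, let curves be regular, let $\sigma$ be constant and unchanged, and let AI remove 90 percent of failures on impact. Long-run failures then fall by at least 55 percent. Knowledge creation falls in the same proportion, and Sun's decomposition assigns the whole decline to the flow margin. Yet askers' expected losses, which are proportional to failures at a given $\sigma$, fall in that proportion too. Failures could return to their former level only if $R\ge5$.

The two margins thus have opposite roles in (6). At a given $R$, more diversion lowers the bound. Diversion can still do great harm by driving contributors away, but that harm passes through $R$.

### 4.2 Steep failure curves

Without a restriction on failure curves, diversion can be very harmful even when every failure is answered. Call a curve $f$ *doubling* if there is $D\ge1$ with $f(2v)\le Df(v)$ for all $v>0$.

**Proposition 4 (When diversion alone has bounded cost).** *Fix a failure curve $f$. Consider all domains and pairs of environments in which each AI failure curve is either $f$ or zero, $\delta\le1$, and every failure is answered in both environments. The ratio $F^{\rm AI}/F^{\rm HO}$ is bounded over this class if and only if $f$ is doubling.*

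The construction follows the second story in the introduction. One question asks directly about a common cause, and many others mix that cause with details of their own. AI solves the direct question privately. The remaining questions reveal the common cause slowly, so their variances settle slightly higher than before. If the failure curve is steep enough, that small increase multiplies failures by an arbitrarily large factor.

### 4.3 Empirical implications

The impact ratio can be measured without waiting for the archive to respond. One can replay a representative sample of pre-AI problems, including problems that were never posted, and give the AI the archive as it stood when each problem arose. Proposition 3 converts this static evaluation into a long-run bound.

Measuring $R$ requires more than the share of posts that receive answers. Posting rates matter, and so does the least favorable question type or state. If expert exit leaves some questions with no chance of an answer, the platform has no positive yield and (6) gives no protection.

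## 5 Policy Instruments: Answering and Logging

Let a public answer to a failure have total resource cost $c>0$, including posting. An unanswered failure costs $V\ge c$. Any other deposit, whether logged or commissioned, costs $c_0\in(0,c]$. This covers verification, curation, and lost privacy. Let $W$ be a policy's expected long-run average cost, again as an upper limit, and let $W^*$ be the infimum over all policies.

### 5.1 The value of logging

**Proposition 5 (Approximate optimality).**

1. *Under Assumption 1, a policy with yield $\rho\le1$ that deposits only answers to failures satisfies*
$$
W\le A\,\frac{\rho c+(1-\rho)V}{c}\Big(\frac{c}{\rho c_0}\Big)^{\frac\gamma{1+\gamma}}W^*.
$$
*In particular, if $c_0=c$, answering every failure and logging nothing costs at most $AW^*$.*

2. *Under Assumption 1, suppose also that $f_q(|x_q|^2)\le c_0/c$ for all $q$. Answer every failure, and log successes so that an arriving question is deposited with total probability $(c/c_0)f_q(v_{q,t})$. This policy costs at most $2AW^*$.*

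3. *For arbitrary failure curves and $c_0=c$, answering every failure and logging nothing costs at most three times the optimal cost in the environment with curves $v\mapsto f_q(6v)$.*

At full resolution, part 1 limits the factor by which logging can reduce cost to $A(c/c_0)^{\gamma/(1+\gamma)}$. Appendix A.7 shows that this order is attained. Large gains therefore require logs to be much cheaper than answers.

Part 2 shows what to log when private tools are sufficiently reliable: successes on questions that were relatively likely to fail. This rule needs the failure probability of the question at hand, but no estimate of its value to other users.

**Corollary 3 (Necessity of doubling).** *Let $c_0=c$, and consider all domains and environments in which each failure curve is either a given $f$ or zero. Answering every failure and logging nothing costs at most a constant times $W^*$ throughout this class if and only if $f$ is doubling.*

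### 5.2 Rewards for answering

Rewards enter through the yield. In Sun's contributor market, posted flow is $Q\le1$ and the pool has mass $\Psi$. A question is matched with probability $\min\{1,\Psi/Q\}$, and a contributor with probability $\min\{1,Q/\Psi\}$.

Suppose that, at every archive state, rewards are high enough for two conditions to hold. Any matched contributor answers with probability at least $\pi_0>0$, and a mass $\Psi_0\in(0,1]$ of agents strictly prefers to contribute when sure of a match. In an equilibrium with $Q>0$, either every question is matched, or every contributor is matched and $\Psi/Q\ge\Psi_0$. Hence $\sigma\ge\Psi_0\pi_0$, however thin the flow. Sun uses a similar bound to establish viability. Provided that the active equilibrium is selected and $\Gamma(\Psi_0\pi_0V)>0$, it supplies the positive yield that our results require.

## 6 Discussion

The two margins, the posting stage, and the two instruments come from Sun (2026). Our model replaces the scalar stock and does not nest Sun's model. Sun's low-archive trap arises because answering stops when the archive is thin. That is a loss of yield, so it is consistent with our bounds.

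Other accounts of long-run harm also weaken the human source of knowledge. Acemoglu, Kong, and Ozdaglar (2026) study the erosion of learning effort, and Taitler and Ben-Porat (2024) study a forum that loses its network effect. Le (2026) studies who pays to refresh a model in a changing world, including users who check its answers. Our question is whether the problems left over by AI are the right ones to answer when answers inform each other in arbitrary ways.

Measuring ignorance by Gaussian posterior variance follows, among others, Carnehl and Schneider (2025) and Gans (2026). Liang and Mu (2020) show that short-lived agents choosing among noisy sources about a fixed state can learn arbitrarily inefficiently. Here the state drifts, answers are exact, and the questions that cause losses are the ones observed. Immorlica, Kash, and Lucier (2021) obtain optimal and approximately optimal sampling rules for a scalar drifting state.

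Several ideas in the proofs have precedents. Measurement triggered by variance is studied by Trimpe and D'Andrea (2014). Le Ny, Feron, and Dahleh (2011) use Riccati inequalities to bound all schedules of noisy sensors. The averaging step in Proposition 2 adapts convexity arguments of Sinopoli et al. (2004) and Chen et al. (2025). Paying for a durable resource with probability proportional to current loss appears in Meyerson (2001). Comparison with a handicapped optimum is familiar from Bulow and Klemperer (1996) and Roughgarden and Tardos (2002). We know of no earlier dimension-free comparison of failure-triggered exact measurements with arbitrary schedules.

The results have limits. They concern long-run averages with stationary demand and a Gaussian state. Private tools use the archive in a Bayesian way, and users recognize failure. Errors that go unnoticed trigger no posts and lie outside the guarantee. So does a provider that learns from the content of private solutions without depositing them. Finally, we do not claim that the constants are the best possible, and they leave room for moderate harm from a small improvement in AI. Within these limits, and under bounded elasticity, an AI that reduces failures on impact can cause a large long-run increase in failures only through a large decline in the chance that a failure is answered.

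## Appendix A Proofs

### A.1 Three lemmas on a benchmark covariance

For use in Appendix B, this subsection allows any $C_0\succeq0$ and the drift
$$
\mathcal R(C)=\beta I-\lambda C-CHC,\qquad \beta>0,\quad\lambda\ge0,\quad H\succeq0,\quad\lambda I+H\succ0.
$$
The baseline has $\beta=\lambda$. For a matrix $P\succ0$ and weights $w_q\ge0$, write
$$
p_q=x_q^\top Px_q,\qquad M=\sum_qw_qx_qx_q^\top.
$$
The subscript $+$ denotes the positive part of a number or a symmetric matrix.

**Lemma 1 (Staying below the benchmark requires deposits).** *If $\mathcal R(P)\succeq PMP$, then along every path,*
$$
\int_0^T\sum_qw_q(p_q-v_{q,t})_+\,dt\le\frac{N_T+d}{2}.
$$

**Lemma 2 (Deposits far above the benchmark are rare).** *If $\mathcal R(P)\preceq PMP$, then along every path,*
$$
\sum_{\text{deposits up to }T}\Big(\frac{x^\top Cx}{x^\top Px}-1\Big)_+\le T\sum_qw_qp_q+\operatorname{tr}(P^{-1}C_0),
$$
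*where $x$ is the direction of the deposit and $C$ is the covariance just before it.*

*Proof of Lemmas 1 and 2.* Put $U=P^{-1/2}CP^{-1/2}$, $\tilde H=P^{1/2}HP^{1/2}$, and $y_q=P^{1/2}x_q$. Then $y_q^\top y_q=p_q$ and $y_q^\top Uy_q=v_q$.

*Drift.* We have $\mathcal R(C)=\mathcal R(P)+\lambda(P-C)+PHP-CHC$. If a symmetric matrix $X$ commutes with $U$, then $\operatorname{tr}(XU\tilde HU)=\operatorname{tr}(XU^2\tilde H)$. Hence, between deposits,
$$
\operatorname{tr}(X\dot U)=\operatorname{tr}\big[XP^{-1/2}\mathcal R(P)P^{-1/2}\big]+\lambda\operatorname{tr}[X(I-U)]+\operatorname{tr}\big[X(I-U^2)\tilde H\big]. \tag{7}
$$

*Jumps.* A deposit in direction $x$ subtracts $Uyy^\top U/(y^\top Uy)$ from $U$, where $y=P^{1/2}x$. This matrix is positive semidefinite and has rank one. Order the old and new eigenvalues decreasingly. Interlacing gives $u_j^{\rm new}\ge u_{j+1}$ for $j<d$, and $u_d^{\rm new}\ge0$. Thus, for any nonincreasing $\varphi\ge0$ on $[0,\infty)$,
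$$
\text{a deposit raises }\operatorname{tr}\varphi(U)\text{ by at most }\varphi(0). \tag{8}
$$

*Potentials.* Define
$$
\Phi(U)=\tfrac12\operatorname{tr}(I-U)_+^2=\max_{X\succeq0}\big\{\operatorname{tr}[X(I-U)]-\tfrac12\operatorname{tr}X^2\big\},
$$
$$
\Xi(U)=\operatorname{tr}(U-I)_+=\max_{0\preceq X\preceq I}\operatorname{tr}[X(U-I)].
$$
Both are convex in $U$, so both are locally Lipschitz in time between deposits. At any date of differentiability, the time derivative of each equals that of the maximand with $X$ held at a maximizer.

*Lemma 1.* The maximizer for $\Phi$ is $X=(I-U)_+$. Both $X(I-U)$ and $X(I-U^2)$ are positive semidefinite, so the last two terms of (7) are nonnegative. The hypothesis then gives
$$
-\dot\Phi=\operatorname{tr}(X\dot U)\ge\sum_qw_q\,y_q^\top Xy_q\ge\sum_qw_q(p_q-v_q)_+,
$$
where the last step uses $X\succeq0$ and $X\succeq I-U$. By (8), each deposit raises $\Phi$ by at most $1/2$. Integrating and using $0\le\Phi\le d/2$ proves the claim.

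*Lemma 2.* A maximizer for $\Xi$ is the projection $X$ onto the eigenspaces of $U$ with eigenvalue above one. The last two terms of (7) are now nonpositive, so
$$
\dot\Xi\le\sum_qw_q\,y_q^\top Xy_q\le\sum_qw_qp_q.
$$
By Cauchy–Schwarz, a deposit with $x^\top Cx>0$ lowers $\operatorname{tr}U$ by
$$
\frac{y^\top U^2y}{y^\top Uy}\ge\frac{y^\top Uy}{y^\top y}=\frac{x^\top Cx}{x^\top Px}.
$$
Now $\Xi(U)=\operatorname{tr}U-d+\operatorname{tr}(I-U)_+$, and by (8) the last term rises by at most one. Also, $\Xi$ cannot rise at a deposit, because no eigenvalue does. Each deposit therefore lowers $\Xi$ by at least its term in the stated sum. Integrating and using $\Xi\ge0$ and $\Xi(U_0)\le\operatorname{tr}(P^{-1}C_0)$ proves the claim. ∎

**Lemma 3 (Existence of a benchmark).** *For any bounded continuous functions $g_q:(0,\infty)\to[0,\infty)$, there is $P\succ0$ such that $\mathcal R(P)=PMP$ with $w_q=g_q(p_q)/p_q$.*

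*Proof.* For $J\succ0$, let $M(J)$ be the matrix $M$ with these weights at $P=J^{-1}$. The required equation is $\beta J^2-\lambda J=H+M(J)$. With $\ell=\lambda/(2\beta)$, it holds at any fixed point of the continuous map
$$
\mathcal T(J)=\ell I+\Big[\ell^2I+\frac{H+M(J)}{\beta}\Big]^{1/2}.
$$
Let $b_0>0$ be the smallest eigenvalue of this expression with $M(J)$ replaced by zero. Then $\mathcal T(J)\succeq b_0I$.

Cauchy–Schwarz gives $xx^\top\preceq(x^\top J^{-1}x)J$, so $M(J)\preceq\bar gJ$, where $\bar g=\sum_q\sup g_q$. If $J\preceq b_1I$, the eigenvalues of $\mathcal T(J)$ are therefore at most $\ell+[\ell^2+(\|H\|+\bar gb_1)/\beta]^{1/2}$. This is at most $b_1$ for large $b_1$. Brouwer's theorem applies on the compact convex set $\{J:b_0I\preceq J\preceq b_1I\}$. ∎

### A.2 Proof of Proposition 1

Let $a=(s+1)/2$. Apply Lemma 3 with $g_q(p)=(a-1)\rho m_qf_q(ap)$, and put $Z=\sum_qm_qf_q(ap_q)$. Then $\sum_qw_qp_q=(a-1)\rho Z$.

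*The policy with yield $\rho$.* By monotonicity, failures on questions with $v_q\le ap_q$ occur at rate at most $Z$. Questions with $v_q>ap_q$ are deposited at a rate at least $\rho$ times their failure rate. Each such deposit contributes at least $a-1$ to the sum in Lemma 2. Taking expectations and long-run averages,
$$
(a-1)\rho\,\Big\langle\sum_qm_qf_q(v_q)\mathbf 1\{v_q>ap_q\}\Big\rangle\le(a-1)\rho Z.
$$
Hence $F\le2Z$.

*The rival.* For every $v'\ge0$,
$$
f_q(ap_q)\le f_q(sv')+\frac{2s}{s-1}\,f_q(ap_q)\Big(1-\frac{v'}{p_q}\Big)_+. \tag{9}
$$
Indeed, the first term suffices if $sv'\ge ap_q$. Otherwise $1-v'/p_q>1-a/s=(s-1)/(2s)$, and the second term suffices. Lemma 1, applied to the rival, gives
$$
\Big\langle\sum_qm_qf_q(ap_q)\Big(1-\frac{v'_q}{p_q}\Big)_+\Big\rangle\le\frac{n'}{2(a-1)\rho}=\frac{n'}{(s-1)\rho}.
$$
Multiplying (9) by $m_q$, summing, and averaging yields
$$
Z\le F'(s)+\frac{2s}{(s-1)^2}\,\frac{n'}\rho.
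$$
Together with $F\le2Z$, this is (3). ∎

### A.3 Proof of Proposition 2

The platform's own average covariance supplies the benchmark. Discard types with $f_q\equiv0$. By concavity, the remaining curves are positive on $(0,\infty)$. Put $r_q(v)=v/f_q(v)$. Fix $T$, and let $\bar C=\langle C\rangle_T\succ0$ and $\bar v_q=x_q^\top\bar Cx_q$ under the policy with yield $\rho$.

*Averaging.* The function $r_q$ is nondecreasing and $r_q(v)/v$ is nonincreasing. Hence $r_q(v)\le r_q(\bar v_q)(1+v/\bar v_q)$, which gives $\langle r_q(v_q)\rangle_T\le2r_q(\bar v_q)$. For regular curves, Jensen's inequality removes the factor two. In both cases,
$$
\langle r_q(v_q)\rangle_T\le2\kappa\,r_q(\bar v_q).
$$
For every vector $\xi$, Cauchy–Schwarz gives
$$
(\xi^\top\bar Cx_q)^2\le\Big\langle\frac{(\xi^\top Cx_q)^2}{r_q(v_q)}\Big\rangle_T\,\langle r_q(v_q)\rangle_T.
$$
Every deposit subtracts a positive semidefinite matrix from $C$. By (2) and Definition 1, the expected amount subtracted per unit of time is therefore at least
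$$
\sum_q\rho m_q\Big\langle\frac{Cx_qx_q^\top C}{r_q(v_q)}\Big\rangle_T\succeq\bar CM_0\bar C,\qquad M_0=\sum_q\frac{\rho m_q}{2\kappa\,r_q(\bar v_q)}\,x_qx_q^\top.
$$
Also $\langle CHC\rangle_T\succeq\bar CH\bar C$ by convexity. Average (1)–(2) over $[0,T]$ and use $\mathbb EC_T-C_0\succeq-I$. This gives
$$
\lambda\bar C+\bar CH\bar C+\bar CM_0\bar C\preceq z\lambda I,\qquad z=1+\frac1{\lambda T}. \tag{10}
$$

*The benchmark.* Set $P=\bar C/(zs)$ and $M=zs^2M_0$. Since $z,s\ge1$, the matrix $\lambda P+PHP+PMP$ is at most $1/z$ times the left side of (10). Thus $\mathcal R(P)\succeq PMP$. Apply Lemma 1 to the rival and let its horizon tend to infinity with $P$ fixed:
$$
\Big\langle\sum_qm_qf_q(\bar v_q)\Big(1-\frac{zs\,v_q'}{\bar v_q}\Big)_+\Big\rangle\le\frac{\kappa n'}{s\rho}.
$$

*Conclusion.* For every $v'\ge0$,
$$
f_q(\bar v_q)\min\{1,\ zs\,v'/\bar v_q\}\le zs\,f_q(v').
$$
This follows from monotonicity if $v'\ge\bar v_q$ and from concavity otherwise. Since $(1-u)_+ +\min\{1,u\}=1$, the last two displays and Jensen's inequality give
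$$
\Big\langle\sum_qm_qf_q(v_q)\Big\rangle_T\le\sum_qm_qf_q(\bar v_q)\le zsF'+\frac{\kappa n'}{s\rho}.
$$
Letting $T\to\infty$ proves (4). ∎

### A.4 Proof of Corollary 1

Assumption 1 gives $F'(s)\le s^\gamma F'$. If $F'=0$, letting $s\to\infty$ in (3) gives $F=0$. Otherwise put
$$
z=\max\big\{1,\ (n'/(\rho F'))^{1/(1+\gamma)}\big\}.
$$
The maximum in (5) equals $z^\gamma F'$, and $n'/\rho\le z^{1+\gamma}F'$.

In (3), take $s=(1+1/\gamma)z$. Then $s^\gamma\le3z^\gamma$ and $s-1\ge z/\gamma$, so $4s/(s-1)^2\le4\gamma(1+\gamma)/z$. This proves (5) with $A=6+4\gamma(1+\gamma)$. For concave curves, take $\gamma=1$ and $s=z$ in (4) to obtain $A=1+\kappa$. ∎

### A.5 Proof of Proposition 3 and Corollary 2

*Upper bounds.* The dates and directions of the human-only deposits are independent of $\theta$. A rival in the AI environment can reproduce them by simulation. It has $F'=\delta F^{\rm HO}$ and $n'/\rho^{\rm AI}=RF^{\rm HO}$, so Corollary 1 gives (6).

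For Corollary 2, take $s=\sqrt{\kappa R/\delta}\ge1$ in (4), or let $s\to\infty$ if $\delta=0$. If $R\ge1$ and $\delta R<1/(4\kappa)$, then $\delta\le\kappa R$ because $\kappa\ge1/2$, and the bound is below one.

*Tightness.* Take $d=1$, $H=0$, and one type with $x=1$, rate $m$, and $f(v)=\alpha\min\{v,1\}^\gamma$. Let an arrival be deposited with probability exactly $\rho f(v)$. At time $\tau$ after a deposit, the variance is $v(\tau)=1-e^{-\lambda\tau}$. Deposits form a renewal process, and with $b=m\alpha\rho$,
$$
F=\frac{n(b)}\rho,\qquad\frac1{n(b)}=\int_0^\infty\exp\Big(-b\int_0^\tau v(u)^\gamma\,du\Big)d\tau. \tag{11}
$$
The quantity $\tau-\int_0^\tau v(u)^\gamma du$ is nonnegative and bounded, so $n(b)/b\to1$ as $b\to0$. For large $b$, rescale time by $k=b^{1/(1+\gamma)}$. Since $kv(u/k)$ increases to $\lambda u$, dominated convergence shows that $n(b)/b^{1/(1+\gamma)}$ has a positive finite limit.

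Set $\alpha=1$ in the human-only environment and $\alpha=\delta$ under AI, with $\rho^{\rm HO}/\rho^{\rm AI}=R$. The impact ratio is $\delta$, and
$$
\frac{F^{\rm AI}}{F^{\rm HO}}=R\,\frac{n(b\delta/R)}{n(b)},\qquad b=m\rho^{\rm HO}.
$$
This tends to $\delta$ as $m\to0$ and to $\delta^{1/(1+\gamma)}R^{\gamma/(1+\gamma)}$ as $m\to\infty$. For $\gamma=1$ the curves are regular. ∎

### A.6 Proof of Proposition 4

If $f$ is doubling, apply (3) with $s=4$ to the rival of Appendix A.5. This gives $F^{\rm AI}\le(2D^2+2)F^{\rm HO}$.

Suppose $f$ is not doubling, and fix $\varepsilon\in(0,1/100]$. There is $b>0$ with
$$
f((1+3\varepsilon)b)<\varepsilon f((1+5\varepsilon)b),
$$
since iterating the opposite inequality would make $f$ doubling. Put $m=\lambda/[\varepsilon^2f((1+5\varepsilon)b)]$. Then
$$
mf((1+3\varepsilon)b)\le\lambda/\varepsilon,\qquad mf((1+5\varepsilon)b)=\lambda/\varepsilon^2. \tag{12}
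$$

*The domain.* Use coordinates $0,1,\dots,k$, with $H=0$ in both environments. Indirect type $i\in\{1,\dots,k\}$ has vector $\sqrt b\,(e_0+e_i)$, rate $m/k$, and failure curve $f$ in both environments. The direct type has vector $e_0$ and rate $m$. Its failure curve is $f_0(v)=\min\{1,(v/\varepsilon-1)_+\}$ in the human-only environment and zero under AI. Thus $\delta\le1$. Write $h=C_{00}$. Below, $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed.

*Typical types.* Call $i$ typical at a date if $|C_{0i}|\le\varepsilon/3$ and $C_{ii}\ge1-\varepsilon/3$. For typical $i$,
$$
|v_i/b-(1+h)|\le\varepsilon. \tag{13}
$$
Since $C^2\preceq I$, we have $\sum_iC_{0i}^2\le1$. The quantity $\operatorname{tr}(I-C)$ starts at zero, decays at proportional rate $\lambda$, and rises by at most one per deposit. Hence $\langle\operatorname{tr}(I-C)\rangle\le2m/\lambda$. The average number of atypical types is therefore at most $9/\varepsilon^2+6m/(\lambda\varepsilon)$. Their average arrival flow is $o(1)$ in both environments.

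*Human-only failures.* A direct failure requires $h>\varepsilon$ and resets $h$ to zero, and $h$ grows at rate at most $\lambda$. Direct failures thus have flow at most $\lambda/\varepsilon$. Every direct question fails when $h\ge2\varepsilon$, so $m\langle\mathbf 1\{h\ge2\varepsilon\}\rangle\le\lambda/\varepsilon$. This also bounds indirect failures at those dates. At other dates, (12) and (13) bound typical indirect failures by $\lambda/\varepsilon$. Therefore
$$
F^{\rm HO}\le3\lambda/\varepsilon+o(1).
$$

*AI failures.* By (12) and (13),
$$
\langle\mathbf 1\{h\ge6\varepsilon\}\rangle\le\varepsilon^2F^{\rm AI}/\lambda+o(1). \tag{14}
$$
Only indirect questions are deposited. A typical deposit lowers $h$ by
$$
\frac{(h+C_{0i})^2}{h+C_{ii}+2C_{0i}}\le\frac{(h+\varepsilon/3)^2}{1+h-\varepsilon}.
$$
For $h\le8\varepsilon$, this is at most $71\varepsilon^2$. For $h>8\varepsilon$, the new value of $h$ is at least
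$$
\frac{h(1-5\varepsilon/3)-\varepsilon^2/9}{1+h-\varepsilon},
$$
which increases in $h$ and exceeds $6\varepsilon$ at $h=8\varepsilon$.

A typical deposit thus lowers $\min\{h,6\varepsilon\}$ by at most $71\varepsilon^2$, and an atypical one lowers it by at most $6\varepsilon$. Between deposits, this bounded quantity is nondecreasing, and it grows at rate at least $0.94\lambda$ while $h<6\varepsilon$. Hence
$$
\langle\mathbf 1\{h<6\varepsilon\}\rangle\le76\,\varepsilon^2F^{\rm AI}/\lambda+o(1). \tag{15}
$$
Adding (14) and (15) gives $F^{\rm AI}\ge\lambda/(77\varepsilon^2)-o(1)$. For large $k$, the ratio $F^{\rm AI}/F^{\rm HO}$ exceeds $1/(232\varepsilon)$. Since $\varepsilon$ can be arbitrarily small, the ratio is unbounded. ∎

### A.7 Proof of Proposition 5 and Corollary 3

Every failure costs at least $c$, and every deposit costs at least $c_0$. Any rival with cost $W'$ therefore has $F'\le W'/c$ and $n'\le W'/c_0$.

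*Part 1.* Corollary 1 gives $F\le A\,(c/(\rho c_0))^{\gamma/(1+\gamma)}W'/c$. Each failure is answered with probability at least $\rho$, and $c\le V$. Hence $W\le[\rho c+(1-\rho)V]F$. Take the infimum over rivals.

*Part 2.* The restriction on the curves makes the policy feasible. Its yield is $c/c_0$, so Corollary 1 gives $F\le AW'/c$. Its cost is $cF+c_0(c/c_0-1)F\le2cF$.

*Part 3.* Take any policy in the environment with curves $f_q(6\,\cdot)$, and let $W'$ be its cost there. A rival in the original environment can simulate its deposits. That rival has $cF'(6)\le W'$ and $cn'\le W'$. With $s=6$ and $\rho=1$, (3) gives $cF\le2cF'(6)+cn'\le3W'$.

*The order in part 1.* Use the example in (11) with $\alpha\le c_0/c$, and let $m\to\infty$. Raising the yield from one to $c/c_0$ divides failures by $(c/c_0)^{\gamma/(1+\gamma)}$ in the limit, and at most doubles the cost per failure. In the limit, logging therefore reduces cost by a factor of at least $\frac12(c/c_0)^{\gamma/(1+\gamma)}$.

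*Corollary 3.* If $f$ is doubling, (3) with $s=4$ gives $W\le(2D^2+2)W^*$. Otherwise, use the AI environment of Appendix A.6. A planner can answer every indirect failure and log each direct question with probability $f_0(h)$. This reproduces the human-only archive at cost $cF^{\rm HO}$. Answering failures alone costs $cF^{\rm AI}$, and the ratio is unbounded. ∎

## Appendix B Model Extension: Unequal Obsolescence

Let $d\theta_t=-\frac12\Lambda\theta_t\,dt+\Lambda^{1/2}dB_t$ for any symmetric $\Lambda\succ0$. Some knowledge may now be nearly permanent while other knowledge changes quickly.

**Proposition 6 (Unequal rates).** *In this model, Proposition 1 holds with $F'(2s)$ in place of $F'(s)$. Under Assumption 1, inequalities (5) and (6) and parts 1 and 2 of Proposition 5 hold with $A=6\cdot2^\gamma+4\gamma(1+\gamma)$.*

*Proof.* Between deposits,
$$
\dot C=\Lambda-\tfrac12(\Lambda C+C\Lambda)-CHC=(I-\tfrac12C)\Lambda(I-\tfrac12C)-C(H+\tfrac14\Lambda)C.
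$$
Let $S=(I-C/2)^{-1}$ and $C^\sharp=CS=2(S-I)$. Since $0\preceq C\preceq I$, we have $C\preceq C^\sharp\preceq2C$. Differentiating gives
$$
\dot C^\sharp=S\dot CS=\Lambda-C^\sharp(H+\tfrac14\Lambda)C^\sharp.
$$

For $C\succ0$, the update (2) is the limit of $(C^{-1}+kxx^\top)^{-1}$ as $k\to\infty$, and $(C^\sharp)^{-1}=C^{-1}-I/2$. Hence $C^\sharp$ also jumps according to (2). This extends by continuity to singular $C$ with $x^\top Cx>0$. If $x^\top Cx=0$, neither matrix jumps.

Now put $\hat C=\Lambda^{-1/2}C^\sharp\Lambda^{-1/2}$ and $\hat x=\Lambda^{1/2}x$. The process $\hat C$ has the form in Appendix A.1, with $\beta=1$, $\lambda=0$, and the positive definite signal matrix $\Lambda^{1/2}(H+\Lambda/4)\Lambda^{1/2}$. Its variances satisfy $v_q\le\hat v_q\le2v_q$.

Repeat Appendix A.2 with a benchmark for $\hat C$. The bound $F\le2Z$ holds because $v_q>ap_q$ implies $\hat v_q>ap_q$. For the rival, apply (9) to $\hat v'_q$ and use $f_q(s\hat v_q')\le f_q(2sv_q')$. This proves the first claim. Appendix A.4 then applies with $F'(2s)\le2^\gamma s^\gamma F'$, and the remaining bounds follow from (5) as before. ∎
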